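# Exact Oscillation Margin of Cyclic Negative Feedback Networks with a Positive Signal

Claude

*Autonomous unpublished manuscript*

### – the robust instability radius as the radius of oscillation death –

**Abstract.** The robust instability radius (RIR) is the least $\mathcal H_\infty$-norm of a stable linear perturbation that stabilizes an equilibrium. It is used as a margin for nonlinear oscillations, although an oscillation may survive beside a stable equilibrium. We prove that this margin is exact for cyclic negative feedback networks of stable linear systems and smooth saturating nonlinearities, when the perturbation starts at rest, preserves the sign of the static feedback, and acts on a positive signal. For each initial state, every locally stabilizing perturbation is arbitrarily close in norm to one that drives that state to an exponentially stable equilibrium. The coexisting attractors may be arbitrary. The perturbation generally depends on the initial state, but a single one serves any given compact set of states under a Kalman-type condition. When the perturbation acts only on the deviation from equilibrium, we prove a corresponding result for stable limit cycles with nonzero mean deviation, from initial states where the deviation is nonzero.

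**Index Terms:** robust instability radius, oscillation death, hidden oscillations, cyclic networks, robust control

## I. Introduction

Genetic clocks and neurons function by staying away from equilibrium, and one wants to know how much unmodeled dynamics they tolerate before they come to rest. Hara, Iwasaki and Hori [2], [3] approached this question through the linearization. Bounded solutions and unstable equilibria give oscillation in the sense of Yakubovich [5], so the smallest stabilizing perturbation provides a margin, the robust instability radius (RIR). Hara, Kao, Khong, Iwasaki and Hori [1] evaluated the RIR under a phase change rate condition, and their analysis was recently extended to networks [4].

These works compute a linear quantity. For the nonlinear system it is only a lower bound on the margin of interest. In [1], the disappearance of the oscillation beyond the RIR is shown by simulation. Two difficulties stand in the way of a proof that the bound is exact.

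*(i) Hidden oscillations.* A stable equilibrium can coexist with periodic or chaotic attractors, even with a single monotone nonlinearity [6]. The global behavior under a stabilizing perturbation is generally unknown.

*(ii) Robustness of attractors.* A stable limit cycle has a trapping neighborhood that withstands all inputs of small amplitude. Sufficient conditions for its persistence under dynamic perturbations are given in [7], and in [8] for perturbations with a prescribed decay rate. One therefore expects a hidden oscillation to have a positive margin of its own.

This paper shows that, in the $\mathcal H_\infty$-norm, that extra margin is zero for a class of networks that includes smooth repressilator models. The class consists of cyclic negative feedback networks with stable linear parts and saturating nonlinearities. Perturbations start at rest and preserve the sign of the static feedback. There are three results.

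1. If the perturbation acts on a positive signal, the least norm needed to extinguish the oscillation from any prescribed initial state equals the RIR.
2. If the loop is also stable at every operating point, an arbitrarily small change of the perturbation extinguishes all oscillations starting in a given compact set.
3. If the perturbation acts on the deviation from equilibrium, extinction is robust. A hidden stable limit cycle with nonzero mean deviation is extinguished at arbitrarily small cost, from any state in its basin where the deviation is nonzero.

Several ingredients have a history. Attractors can be eliminated by external pulses [9] or by slow parameter modulation [10]. A filter of small norm can have a large step response, and ours is a continuous version of Fejér's example for Fourier series [11]. Solutions that follow an unstable branch are known as canards [12], [13]. The rectification of fast signals is the basis of dither theory [14]. Our contribution is to produce all the required signals inside the loop, with one time-invariant filter of arbitrarily small norm and without knowledge of the attractors.

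Section II defines the two radii, and Section III studies slow inputs. Section IV states the main results. Section V constructs the filter that generates a large slow input. Section VI gives applications, Section VII proves the main results, and Section VIII concludes.

**Notation.** $\mathcal{RH}_\infty$ is the set of proper stable real rational functions, with norm $\|\cdot\|_{H_\infty}$. For signals and impulse responses, $\|\cdot\|_p$ is the $L_p$-norm, $*$ is convolution on $[0,\infty)$, and $\hat k$ is the Laplace transform of $k$.

## II. Oscillation Death Radius: Definition and Preliminary Results

Consider the network with $m\ge1$ stages

$$
y_1=h_1(s)\big(1+w(s)\delta(s)\big)z,\qquad y_i=h_i(s)\,\psi_{i-1}(y_{i-1})\quad(2\le i\le m),\qquad z=\psi_m(y_m). \tag{1}
$$

Here $\delta\in\mathcal{RH}_\infty$ is the perturbation and $w$ is a weight. The case $m=1$ is a Lur'e system. The following are assumed throughout.

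- **(A1)** Each $h_i\in\mathcal{RH}_\infty$ is strictly proper with $h_i(0)\neq0$, and $w,1/w\in\mathcal{RH}_\infty$.
- **(A2)** Each $\psi_i\in C^\infty(\mathbb R)$ is bounded and has a bounded derivative. Moreover, $\psi_1'(y)\to0$ as $|y|\to\infty$, and at most countably many $y$ satisfy both $\psi_1'(y)\ne0$ and $\psi_1''(y)=0$.
- **(A3)** The feedback is negative: $\prod_i h_i(0)\psi_i'(y_i)\le0$ for all $y_1,\dots,y_m$.

The $h_i$ may have any order and need not be minimum-phase. We call $\delta$ *admissible* if $1+w(0)\delta(0)>0$, which holds whenever $\|\delta\|_{H_\infty}<1/|w(0)|$. All realizations are taken to be Hurwitz. The *initial state* $x_0$ consists of the states of $h_1,\dots,h_m$, while the block $w\delta$ starts at rest. Every solution is bounded.

Let $\Phi$ be the static map from $y_1$ to $z$. It is bounded, has a bounded derivative, and does not depend on $\delta$. Put

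$$
L_\delta(s):=h_1(s)\big(1+w(s)\delta(s)\big)\prod_{i\ge2}\frac{h_i(s)}{h_i(0)} .
$$

For admissible $\delta$ we have $L_\delta(0)\Phi'\le0$. The equilibrium equation $y_1=L_\delta(0)\Phi(y_1)$ therefore has exactly one solution. At an operating point $y_1=y$, the characteristic equation is

$$
1-\Phi'(y)L_\delta(s)=0. \tag{2}
$$

**Definition 1.** Let $\mathbb S$ be the set of admissible $\delta$ for which the equilibrium is exponentially stable. Let $\mathbb Q(x_0)$ be the set of $\delta\in\mathbb S$ for which the solution from $x_0$ converges to the equilibrium. The *RIR* and the *oscillation death radius* are

$$
\rho_*:=\inf_{\delta\in\mathbb S}\|\delta\|_{H_\infty},\qquad \rho_d(x_0):=\inf_{\delta\in\mathbb Q(x_0)}\|\delta\|_{H_\infty}.
$$

As in [1], [3], the radius $\rho_*$ accounts for the dependence of the equilibrium on $\delta(0)$. It is finite, because $1+w\delta$ can be made a small positive constant. Stability is required in $\mathbb Q(x_0)$ so that the rest state survives small disturbances. By definition $\rho_*\le\rho_d(x_0)$, and the question is whether equality holds.

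**Definition 2.** An admissible $\delta$ is *regular* if (2) has no root on the imaginary axis at any $y$ with $\psi_1''(y)=0$.

**Lemma 1.** Given $\delta\in\mathbb S$, define $\delta_\theta$ by $1+w\delta_\theta=(1+\theta)(1+w\delta)$. Then $\delta_\theta\to\delta$ as $\theta\to0$. For all sufficiently small real $\theta$ outside a countable set, $\delta_\theta$ is regular and belongs to $\mathbb S$.

*Proof.* The equilibrium and the poles depend continuously on $\theta$. Since $L_\delta$ is nonzero, stable and strictly proper, it is real at only finitely many points of the imaginary axis. By (A2), $\Phi'$ takes countably many values on $\{\psi_1''=0\}$. Hence $(1+\theta)\Phi'(y)L_\delta(j\omega)=1$ has a solution with $\psi_1''(y)=0$ for only countably many $\theta$. ∎

## III. Networks under Slowly Varying Inputs

### A. The equilibrium branch

Fix $\delta_o\in\mathbb S$ and add a signal $u$ to the input of $h_1$. The network becomes

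$$
\dot x=f(x)+Bu,\qquad f(x)=Ax+\sum_{i=1}^mG_i\psi_i(C_ix),\qquad z=\psi_m(C_mx). \tag{3}
$$

The matrix $A$ is Hurwitz and block diagonal, and its first block comprises $h_1$ and $w\delta_o$. We have $C_1(sI-A)^{-1}B=h_1(s)$, and $C_i(sI-A)^{-1}B=0$ for $i\ge2$. The perturbation $\delta_o+\Delta/w$ corresponds to the feedback $u=\Delta z$.

**Lemma 2.**

(a) For each $\beta\in\mathbb R$, the equation $f(X)+B\beta=0$ has a unique solution $X(\beta)$, which is smooth in $\beta$. The Jacobian $J(\beta):=Df(X(\beta))$ is nonsingular, and $Z(\beta):=\psi_m(C_mX(\beta))$ has a global Lipschitz constant $\ell$.

(b) There is $Y>0$ such that the matrices $A+\sum_i\kappa_iG_iC_i$ with $|\kappa_1|\le\sup_{|y|\ge Y}|\psi_1'(y)|$ and $|\kappa_i|\le\sup|\psi_i'|$ for $i\ge2$ have a common strict quadratic Lyapunov function.

(c) The matrix $[\,j\omega I-J(\beta),\ G_1\,]$ has full row rank for all real $\omega$ and $\beta$.

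(d) Let $N\ge1$, and let $\beta(t)$ satisfy $|\beta^{(i)}|\le c_i\mu^i$ for all $i\ge0$. There is a function $X_N(t)$, depending smoothly on $\beta(t),\dots,\beta^{(N)}(t)$ and having bounded derivatives of all orders, such that

$$
X_N=X(\beta)+O(\mu),\qquad \dot X_N=f(X_N)+B\beta+O(\mu^{N+1})\qquad(\mu\to0). \tag{4}
$$

The bounds depend on $\beta$ only through the $c_i$.

*Proof.* See Appendix A. ∎

### B. Following the branch with a small control

The matrix $J(\beta)$ is Hurwitz for $\beta=0$ and for large $|\beta|$, but it may be unstable in between. Let $\mathcal K$ be the compact set of those $\beta$ for which $J(\beta)$ has an imaginary eigenvalue. Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $\mathcal K$, and set

$$
\gamma(\beta):=\tfrac14\psi_1''(C_1X(\beta))\,G_1,\qquad b(\beta):=2\chi(\beta)^2\gamma(\beta).
$$

The vector $b$ will describe the rectified effect of a fast signal added to $y_1$. Consider

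$$
\dot\xi=J(\beta(t))\xi+b(\beta(t))q+e,\qquad \xi(t_0)=\xi_0,\qquad t\in[t_0,t_1], \tag{5}
$$

with a scalar control $q$ and a continuous disturbance $e$.

**Lemma 3.** Let $\delta_o$ be regular. Let $\mathcal B$ be a compact interval, and let $\mathcal B_0\subset\mathcal B$ be a compact set on which $\chi=0$ and $J$ is Hurwitz. There are $C,\mu_0>0$ with the following property. Suppose that $t_1\ge t_0+1$, that $\beta:[t_0,t_1]\to\mathcal B$ is $C^1$ with $|\dot\beta|\le\mu_0$, and that $\beta(t_0)\in\mathcal B_0$. Then the solution of (5) minimizing $\|\xi\|_2^2+\|q\|_2^2$ satisfies

$$
\|(\xi,q)\|_2+\|(\xi,q)\|_\infty+\|(\dot\xi,\dot q)\|_\infty\le C\big(|\xi_0|+\|e\|_2+\|e\|_\infty\big).
$$

On a fixed interval, this solution depends continuously on $(\beta,e)$ in the uniform norm.

*Proof.* See Appendix B. ∎

The constant $C$ does not depend on the length of the interval.

## IV. Main Results

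### A. Networks with a positive signal

**Theorem 1.** Assume (A1)–(A3) and $\psi_m>0$. For every initial state $x_0$, the set $\mathbb Q(x_0)$ is dense in $\mathbb S$ in the $\mathcal H_\infty$-norm. In particular,

$$
\rho_d(x_0)=\rho_*\qquad\text{for every }x_0 .
$$

**Theorem 2.** Assume (A1)–(A3) and $\psi_m>0$. Let $\delta_o$ be admissible, and suppose that (2) with $\delta=\delta_o$ has no root in $\Re s\ge0$ for any $y\in\mathbb R$. For every compact set $\mathcal X$ of initial states, there are perturbations arbitrarily close to $\delta_o$ that belong to $\mathbb Q(x_0)$ for all $x_0\in\mathcal X$.

The proofs are in Section VII. The idea is to add two filters to $\delta_o$.

The first filter turns the mean of $z$ into a large slow pulse. The pulse saturates $\psi_1$ and brings the state to the equilibrium branch, whatever the earlier motion was. As the pulse and its echoes fade, the state has to travel along the branch, possibly through unstable parts.

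The second filter keeps it there. It converts the switching-on of $z$ at $t=0$ into a very small signal of very high frequency, which $\psi_1$ rectifies into the control of Lemma 3. Theorem 2 needs only the first filter.

**Remark 1.** Theorem 1 also covers independent perturbations $1+w_i\delta_i$ in all stages, each starting at rest and having positive static gain, measured by $\max_i\|\delta_i\|_{H_\infty}$. One absorbs $\delta_2,\dots,\delta_m$ into the $h_i$ and modifies $\delta_1$ alone.

**Remark 2.** For $m=1$, the stability hypothesis of Theorem 2 is that of Kalman's conjecture, which is false in general [6]. In our class, its conclusion is recovered on compact sets of initial states by an arbitrarily small change of the linear part.

### B. Centered networks

We call (1) *centered* if $z=0$ at the nominal equilibrium. The equilibrium is then the same for all admissible $\delta$. Any network in which $\delta$ acts on the deviation of $z$ from its equilibrium value takes this form after a shift of variables.

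**Theorem 3.** Assume (A1)–(A3), and let the network be centered.

(I) The set $\mathbb Q(x_0)$ is open in $\mathcal{RH}_\infty$ for every $x_0$.

(II) Let $\delta_o\in\mathbb S$. Suppose that the solution from $x_0$ has $z(0)\ne0$ and converges to an exponentially orbitally stable limit cycle on which the mean of $z$ is nonzero. Then every neighborhood of $\delta_o$ contains a nonempty open subset of $\mathbb Q(x_0)$.

Taking $\delta_o=0$ shows that such a cycle has death radius zero whenever the nominal equilibrium is exponentially stable. Here the oscillation itself supplies the mean that is used to extinguish it.

## V. Large Slow Inputs from Perturbations of Small Norm

Let $\bar z:=\sup|\psi_m|$. For $k\in C_c^\infty(0,\infty)$ write $k_\mu(t):=\mu k(\mu t)$. If $|z|\le\bar z$, then $\beta=k_\mu*z$ satisfies

$$
|\beta^{(i)}|\le\bar z\,\|k^{(i)}\|_1\,\mu^i\qquad(i\ge0). \tag{6}
$$

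Thus $\beta$ is slow however irregular $z$ may be. It can also be made large, provided that the unmodified signal $z^o$ satisfies

$$
\liminf_{t\to\infty}\Big|\frac1t\int_0^tz^o(t')\,dt'\Big|>0. \tag{7}
$$

**Lemma 4.** Let $|z^o|\le\bar z$ satisfy (7), and let $\varepsilon,M>0$. There are $T>2$, $c\in(0,1)$ and $k\in C_c^\infty(T/2,\infty)$, with $\int k=0$ and $\|\hat k\|_{H_\infty}\le4\varepsilon$, such that the following holds for all small $\mu$. If $|z|\le\bar z$ and $z=z^o$ on $[0,T/(2\mu)]$, then

$$
(k_\mu*z)(t)\ge M\qquad\text{for }|\mu t-T|\le c.
$$

*Proof.* The running mean of $z^o$ eventually has one sign. After changing the sign of $k$ if necessary, we may assume that it is eventually at least $a_0>0$. For $R>1$ put $T=2R+2$ and

$$
k_0(\sigma)=\frac{\varepsilon}{T-\sigma}\quad\text{if }1\le|T-\sigma|\le R,\qquad k_0(\sigma)=0\quad\text{otherwise}.
$$

Then $\int k_0=0$ and $|\hat k_0(j\omega)|=2\varepsilon\big|\int_1^R\sigma^{-1}\sin(\omega\sigma)\,d\sigma\big|\le4\varepsilon$.

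Let $E(\sigma)$ be the mean of $z^o$ over $[0,\sigma/\mu]$. For small $\mu$ we have $E\ge a_0$ on $[1,R]$. Integration by parts shows that the output of the rescaled kernel at time $T/\mu$ is

$$
\varepsilon\int_1^Rz^o(\sigma/\mu)\frac{d\sigma}{\sigma}
=\varepsilon\Big(E(R)-E(1)+\int_1^RE(\sigma)\frac{d\sigma}\sigma\Big)\ge\varepsilon(a_0\log R-2\bar z).
$$

Choose $R$ so that this is at least $M+2$. Let $k$ be a mollification of $k_0$, supported in $(T/2,\infty)$, with $\bar z\|k-k_0\|_1\le1$. Mollification preserves the zero integral and the norm bound. Now $(k_\mu*z)(T/\mu)\ge M+1$, and (6) provides $c$. ∎

Theorems 1 and 3 rest on the following statement.

**Proposition 1.** Assume (A1)–(A3), and let $\delta_o\in\mathbb S$ be regular. Suppose that the signal $z^o$ generated from $x_0$ under $\delta_o$ satisfies $z^o(0)\neq0$ and (7). Then there are $\delta\in\mathbb Q(x_0)$ arbitrarily close to $\delta_o$ with $\delta(0)=\delta_o(0)$.

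## VI. Applications

### A. The repressilator

In the repressilator [15], $m=3$ and each $h_i$ is a first-order lag, possibly multiplied by a Padé approximation of a delay. The $\psi_i$ are positive decreasing Hill functions.

An unrestricted dynamic perturbation need not keep concentrations positive, so the model must be defined on all of $\mathbb R$. Below an arbitrarily small positive concentration, we continue each Hill function by a smooth, bounded, decreasing function with finitely many inflection points. With the weight used in [1], assumptions (A1)–(A3) hold and $\psi_3>0$.

By Theorem 1, the RIR of this model is its exact death radius from every initial state. Any value of $\rho_*$ obtained from the phase change rate condition of [1] is therefore an exact margin of the nonlinear model. The criticality of the Hopf bifurcation and the presence of other attractors need not be checked.

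### B. A stable limit cycle with zero margin

Let $m=1$, $w=1$, and

$$
h_1(s)=\frac{\nu(s-1)}{s^2+\nu s+1},\qquad\psi(y)=\kappa\big(1+\tanh(y-3)\big),\qquad10\le\kappa\le100 .
$$

The nominal loop is the Liénard equation

$$
\ddot y+\nu(1-\psi'(y))\dot y+y+\nu\psi(y)=0 .
$$

Since $\psi'(0)=\kappa/\cosh^23<1$, its equilibrium is exponentially stable for small $\nu>0$. Thus $\rho_*=0$.

The averaged equation for the amplitude $\varrho$ is $\dot\varrho=\frac\nu2\varrho\,(\mathcal N(\varrho)-1)$, where

$$
\mathcal N(\varrho)=\frac{2}{\pi\varrho}\int_{-\varrho}^{\varrho}\psi'(y)\sqrt{1-y^2/\varrho^2}\,dy .
$$

The contribution of $[2,4]$ alone gives $\mathcal N(6)>0.12\kappa>1$, while $\mathcal N(\infty)=0$. By Sard's theorem, the zeros of $\mathcal N-1$ are simple for almost every $\kappa$. For such $\kappa$ and small $\nu$, the largest zero yields an exponentially orbitally stable limit cycle [17].

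Theorem 1 gives $\rho_d=0$ at every point of this cycle. Moreover, $\psi(y)+\psi(-y)>2\psi(0)$ for $y\neq0$, so the mean deviation of $z$ on the cycle is positive for small $\nu$. By Theorem 3, the centered version also has $\rho_d=0$ at every point of the cycle where the deviation is nonzero.

The choice of norm matters. The cycle has a trapping neighborhood under inputs of small amplitude, so a perturbation that extinguishes it has peak-to-peak gain at least some $\gamma_0>0$. For a perturbation of order $n$, that gain is at most $(2n+1)\|\delta\|_{H_\infty}$ [16]. Hence the equality in Theorem 1 fails in general for the peak-to-peak norm, and also for perturbations of bounded order.

## VII. Proofs of Main Results

### A. Proof of Proposition 1

We work with (3) and construct $u=D*z$. Put $z_e:=Z(0)$ and $\zeta:=z-z_e$. Since $J(0)$ is Hurwitz, there are a positive definite quadratic form $V$ in $x-X(0)$ and constants $V_0,c_0,\Gamma>0$ such that

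$$
\dot V\le-c_0V-\zeta^2+\Gamma^2u^2\qquad\text{whenever }V\le V_0. \tag{8}
$$

Take any $\varepsilon>0$ with $4\varepsilon\ell\le\frac12$ and $5\varepsilon\Gamma\le\frac12$. We shall find $\Delta\in\mathcal{RH}_\infty$ with $\Delta(0)=0$ and $\|\Delta\|_{H_\infty}\le5\varepsilon$ such that $\delta_o+\Delta/w\in\mathbb Q(x_0)$.

The parameters are chosen in the order $\varepsilon,M,k,\eta,\tau_1,\mu$. The symbols $O$ and $o$ refer to $\mu\to0$ with the others fixed. Let $r$ be the relative degree of $h_1$, and set

$$
N:=4r+12,\qquad\alpha:=\mu^{N/2},\qquad\Omega:=\mu^{-2}.
$$

**Step 1: reaching the branch.** Consider first $u=\beta:=k_\mu*z$. The signal $C_1x$ is the sum of a free response, a stable linear response to the bounded signal $z$, and $h_1\beta=h_1(0)\beta+O(\mu)$. Hence there is $C_0$, independent of $k$, such that

$$
|C_1x-h_1(0)\beta|\le C_0+O(\mu),\qquad|C_1X(\beta)-h_1(0)\beta|\le C_0 .
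$$

Choose $M$ with $|h_1(0)|(M-1)\ge Y+C_0+1$. Then $J(\beta)$ is Hurwitz for $|\beta|\ge M-1$. We can therefore choose $\chi$ to vanish near $0$ and for $|\beta|\ge M$.

Take $k,T,c$ from Lemma 4, let $\operatorname{supp}k\subset(0,\Lambda)$, and put $t_0:=T/\mu$. The input vanishes until time $T/(2\mu)$, so $z=z^o$ until then. Lemma 4 gives $\beta\ge M$ for $|t-t_0|\le c/\mu$.

On $[t_0-c/\mu,t_0]$, both $C_1x$ and $C_1X_N$ lie in the same component of $\{|y|\ge Y\}$. By the mean value theorem, Lemma 2(b) and (4), the bounded difference $x-X_N$ contracts at a fixed exponential rate, up to a forcing of size $O(\mu^{N+1})$. Thus

$$
x-X_N=O(\mu\alpha^2)\qquad\text{on }[t_0-1,t_0]. \tag{9}
$$

Put $\xi_0:=\alpha^{-2}(x(t_0)-X_N(t_0))=O(\mu)$.

**Step 2: staying on the branch.** Let $\tau_1>T+1$ and $t_1:=\tau_1/\mu$. For a smooth function $K$ that vanishes on $[0,t_0]$, take

$$
D=k_\mu+D_0,\qquad D_0=h_\infty^{-1}K^{(N+1+r)},\qquad h_\infty:=C_1A^{r-1}B\ne0 .
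$$

The solution on $[0,t_0]$ is unchanged. We show that $K$ can be chosen so that

$$
x=X(\beta)+O(\mu)\qquad\text{on }[t_0,t_1]. \tag{10}
$$

*Change of variables.* Define $v_l:=K^{(N+1-l)}*z$ for $0\le l\le N-1$, and let $v:=v_0$. Then $\dot v_l=v_{l-1}$ for $l\ge1$, and $u=\beta+h_\infty^{-1}v^{(r)}$. In the variable

$$
\tilde x:=x-h_\infty^{-1}\sum_{i=0}^{r-1}A^iB\,v^{(r-1-i)},
$$

equation (3) reads

$$
\dot{\tilde x}=F(\tilde x,v)+B\beta, \tag{11}
$$

where

$$
F(\tilde x,v):=A\tilde x+h_\infty^{-1}A^rBv+G_1\psi_1(C_1\tilde x+v)+\sum_{i\ge2}G_i\psi_i(C_i\tilde x).
$$

The output is $z=\psi_m(C_m\tilde x)$ if $m\ge2$, and $z=\psi_1(C_1\tilde x+v)$ if $m=1$. Note that $F(\cdot,0)=f$.

*Candidate solutions.* Let $\mathcal C$ be the set of pairs $(\xi,q)$ on $[t_0,t_1]$ with Lipschitz constant at most one such that

$$
\xi(t_0)=\xi_0,\qquad\|(\xi,q)\|_\infty\le\mu^{1/3},\qquad\|q\|_2\le\mu^{1/3}.
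$$

For small $\mu$ this set is nonempty, convex, and compact in the uniform norm. All estimates below are uniform over $\mathcal C$.

Given a pair, extend $q$ by zero to the left. Let $\bar q$ be its convolution with a nonnegative mollifier scaled to have support in $(0,\mu)$. For $t\ge t_0$ define

$$
a:=\chi(\beta)(1+\bar q),\qquad K:=\frac{\alpha}{z(0)\Omega^N}\,a\cos\Omega t, \tag{12}
$$

$$
\tilde x:=X_N+\sum_{l=1}^{N-1}P_lv_l+\alpha^2\Big(\xi-\chi^2J^{-1}\gamma+\frac{a^2\sin2\Omega t}{2\Omega}\,\gamma\Big). \tag{13}
$$

Here $\chi,J,\gamma$ are evaluated at $\beta(t)$, and

$$
J_N:=Df(X_N),\qquad P_1:=\partial_vF(X_N,0),\qquad P_{l+1}:=J_NP_l-\dot P_l .
$$

Define $z$ from $(\tilde x,v)$ by the output formula above.

These definitions are not circular. Both kernels vanish on $[0,1]$, so at time $t$ the quantities $\beta,K,v_l,X_N,P_l$ involve $z$ only up to time $t-1$. All signals are thus determined successively on unit intervals, and they depend continuously on $(\xi,q)$.

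Since $|z|\le\bar z$, the bounds (6) hold. Also $\beta\ge M$ near $t_0$. Therefore $K$ joins smoothly with zero, and (13) matches the true state at $t_0$.

*Size of the fast signals.* We have $a^{(i)}=O(\mu^{-i})$, and $N$ is a multiple of four. Hence

$$
K^{(i)}=O(\alpha\Omega^{i-N}),\qquad z(0)K^{(N)}=\alpha\big(a\cos\Omega t+O(\mu)\big). \tag{14}
$$

We claim that

$$
v=\alpha\big(a\cos\Omega t+O(\mu)\big),\qquad v_l=O(\alpha\Omega^{-l}). \tag{15}
$$

Let $z_s$ equal $z$ on $[0,t_0-1]$ and $\psi_m(C_mX_N)$ on $[t_0,t_1]$, with a smooth cutoff interpolation in between. Its first two derivatives are bounded uniformly in $\mu$. Put $z_r:=z-z_s$. By (9), $|z_r|\le\alpha$ on $[0,t_0]$. After $t_0$, there is a fixed $C_r\ge1$ such that $|z_r|\le C_r\alpha$ wherever $|v|\le3\alpha$ and $|\tilde x-X_N|\le\alpha$.

Assume $|z_r|\le C_r\alpha$ up to time $t-1$. With $i=N-l$, two integrations by parts give

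$$
v_l=z(0)K^{(i)}+\dot z_s(0)K^{(i-1)}+K^{(i-1)}*\ddot z_s+K^{(i+1)}*z_r .
$$

Since $t\le\tau_1/\mu$, the last three terms are

$$
O\Big(\alpha\Omega^{-l}\Big[\frac1\Omega+\frac1{\mu\Omega}+\frac{\alpha\Omega}{\mu}\Big]\Big)=O(\mu\alpha\Omega^{-l}).
$$

This gives (15) at time $t$. It follows that $|v|\le3\alpha$ and $\tilde x-X_N=O(\mu^2\alpha)$, so $|z_r(t)|\le C_r\alpha$ for small $\mu$. Induction over unit intervals proves the claim.

*The equation for $\xi$.* The recursion for $P_l$ telescopes:

$$
\Big(\frac d{dt}-J_N\Big)\sum_{l=1}^{N-1}P_lv_l=P_1v-P_Nv_{N-1}=P_1v+O(\mu\alpha^2).
$$

Next, $\partial_v^2F(X_N,0)=4\gamma+O(\mu)$. Taylor's formula, (15) and $\tilde x-X_N=O(\mu^2\alpha)$ yield

$$
F(\tilde x,v)=f(X_N)+J_N(\tilde x-X_N)+P_1v+\alpha^2a^2(1+\cos2\Omega t)\gamma+O(\mu\alpha^2).
$$

The derivative of the last bracket in (13) is $\dot\xi+a^2\gamma\cos2\Omega t+O(\mu)$. Using also (4) and $J_N=J+O(\mu)$, we obtain

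$$
\dot{\tilde x}-F(\tilde x,v)-B\beta=\alpha^2\big(\dot\xi-J\xi-(a^2-\chi^2)\gamma+O(\mu)\big).
$$

Thus (11) holds exactly if and only if

$$
\dot\xi=J\xi+bq+e,\qquad e=\chi^2\gamma\big(2(\bar q-q)+\bar q^{\,2}\big)+O(\mu). \tag{16}
$$

The remainder $e$ does not involve $\dot\xi$, and it depends continuously on $(\xi,q)\in\mathcal C$. Wherever $\chi\ne0$ we have $|\bar q-q|\le\mu$. Both $\|\bar q^{\,2}\|_2$ and $\|\bar q^{\,2}\|_\infty$ are at most $\mu^{2/3}$. The interval has length $O(1/\mu)$, so

$$
\|e\|_2+\|e\|_\infty=O(\mu^{1/2}).
$$

*Fixed point.* Map $(\xi,q)\in\mathcal C$ to the minimizer in Lemma 3 for the associated $\beta$ and $e$. The lemma applies with $\mathcal B=[-\bar z\|k\|_1,\bar z\|k\|_1]$ and $\mathcal B_0=\mathcal B\cap[M,\infty)$. The map is continuous, and all the norms in Lemma 3 are $O(\mu^{1/2})$. For small $\mu$ it therefore maps $\mathcal C$ into itself.

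Schauder's theorem gives a fixed point, at which (13) solves (11). By (14), $x-\tilde x=O(\mu)$. This proves (10).

**Step 3: a quiet interval.** Let $\eta>0$ be so small that $\chi=0$ on $[-\eta,\eta]$. In this step, norms are taken in the slow time $\tau=\mu t\in[0,\tau_1]$.

We have $\beta=k*\zeta+z_e\int_0^\tau k$, and the last term has compact support. By (10), $|\zeta|\le\ell|\beta|+O(\mu)$ for $\tau\ge T$. Causality and the norm bound on $\hat k$ give

$$
\|\beta\|_2\le4\varepsilon\ell\|\beta\|_2+C+O(\mu),
$$

where $C$ is independent of $\tau_1$. Hence $\|\beta\|_2\le2C+1$ for small $\mu$.

By (6), $\beta$ has a fixed Lipschitz constant in $\tau$. Any interval of length $\Lambda$ on which $|\beta|$ exceeds $\eta$ somewhere therefore contributes at least a fixed positive amount to $\|\beta\|_2^2$. For $\tau_1$ large enough, there is consequently an interval $I=[t_2-\Lambda/\mu,t_2]\subset[t_0,t_1]$ on which $|\beta|\le\eta$. By (10),

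$$
|x-X(0)|+|\zeta|\le C\eta\qquad\text{on }I. \tag{17}
$$

Here and below, $C$ is independent of $\eta$, $\tau_1$ and small $\mu$.

The function $K$ vanishes on $I$. Redefine it as zero after $t_2$, which does not affect the solution on $[0,t_2]$. Then $D\in C_c^\infty(0,\infty)$ and $\int D=0$. By (14), $D_0=O(\mu^4)$, so

$$
\|(1+t)D_0\|_1=O(\mu^2). \tag{18}
$$

**Step 4: rational approximation and convergence.** Polynomials multiplied by $e^{-t}$ are dense in $L_1((1+t)dt)$. Approximate $D$ by such a function, and subtract a small multiple of $e^{-t}$ to keep the integral zero. By Gronwall's inequality, the solution on $[0,t_2]$ depends continuously on $D\in L_1$.

We may therefore assume that $\Delta:=\hat D$ belongs to $\mathcal{RH}_\infty$, that $\Delta(0)=0$, and that (17) and (18) still hold with $D_0:=D-k_\mu$. For small $\mu$, $\|\Delta\|_{H_\infty}\le5\varepsilon$. The equilibrium is unchanged, and it is exponentially stable by (8) and the small gain theorem.

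Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is the part before $I$. For $t\ge t_2$,

$$
u=D*\zeta_2+d,\qquad d:=D_0*\zeta_1-z_e\int_t^\infty D_0 .
$$

By (18), $\|d\|_2+\|d\|_\infty=o(1)$.

Suppose $V\le V_0$ on $[t_2,t]$. Integrating (8) and using $5\varepsilon\Gamma\le\frac12$ gives

$$
\int_{t_2}^t\zeta^2\le V(t_2)+o(1)+\frac12\int_{t_2-\Lambda/\mu}^t\zeta^2 .
$$

Together with (17), this yields $\int_0^t\zeta_2^2\le C\eta^2/\mu+C$. Since $\|k_\mu\|_2=\sqrt\mu\,\|k\|_2$, the Cauchy–Schwarz inequality and (18) give $|u|\le C\eta+o(1)$ on $[t_2,t]$. By (8), $V\le C\eta^2+o(1)$ there.

Choose $\eta$ so that $C\eta^2<V_0/2$, and then choose $\tau_1$ and $\mu$ as above. The level $V_0$ is never reached, so these bounds hold for all $t\ge t_2$. Thus $\zeta,u\in L_2$, and (8) gives $x\to X(0)$. The state of $\Delta$ converges because its input does. Hence $\delta_o+\Delta/w\in\mathbb Q(x_0)$. Since $\varepsilon$ can be arbitrarily small, the proof is complete. ∎

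### B. Proof of Theorem 1

By Lemma 1, the regular perturbations are dense in $\mathbb S$. Under any of them the solution from $x_0$ is bounded, so $z^o=\psi_m(y_m)$ has a positive lower bound. Proposition 1 applies and shows that $\mathbb Q(x_0)$ is dense in $\mathbb S$. The two infima in Definition 1 therefore agree. ∎

### C. Proof of Theorem 2

The solutions under $\delta_o$ that start in $\mathcal X$ are uniformly bounded. The constant $C_0$ and the positive lower bound on $z^o$ are thus uniform. Step 1 holds with one kernel $k$ and one range of $\mu$ for all $x_0\in\mathcal X$.

Take $K=0$. By hypothesis, $J(\beta)$ is Hurwitz for every $\beta$. Let $W(\beta)>0$ solve $J^{\mathsf T}W+WJ=-I$, and put $p:=x-X(\beta)$. For small $|p|$ and $\mu$, (6) gives

$$
\frac d{dt}\,p^{\mathsf T}W(\beta)p\le-\tfrac12|p|^2+C\mu|p| .
$$

Together with (9), this proves (10) without Step 2.

Steps 3 and 4 now apply uniformly. The time $t_2$ may depend on $x_0$, but the kernel $k_\mu$ does not. The continuous dependence used in Step 4 is uniform on $\mathcal X\times[0,t_1]$, so one rational approximation serves all of $\mathcal X$. ∎

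### D. Proof of Theorem 3

For (I), let $\delta_o\in\mathbb Q(x_0)$ and consider (3) with $u=\Delta z$, where $\|\Delta\|_{H_\infty}\le\varepsilon$. In a centered network $\zeta=z$. For small $\varepsilon$, the perturbation is admissible and the equilibrium stays exponentially stable.

Choose $t_2$ such that the solution with $u=0$ has $V(t_2)<V_0/4$. On $[0,t_2]$ we have $\|u\|_2\le\varepsilon\bar z\sqrt{t_2}$. Gronwall's inequality then gives $V(t_2)<V_0/2$ for the perturbed solution if $\varepsilon$ is small. As long as $V\le V_0$, (8) implies

$$
V(t)+(1-\Gamma^2\varepsilon^2)\int_{t_2}^tz^2\le V_0/2+\Gamma^2\varepsilon^2\bar z^2t_2 .
$$

For small $\varepsilon$ the level $V_0$ is never reached. Hence $z,u\in L_2$, and the solution converges.

For (II), the perturbation $\delta_\theta$ of Lemma 1, formed from $\delta_o$, multiplies the input of $h_1$ by $1+\theta$. This is a smooth change of a finite-dimensional vector field. For small $\theta$ the stable cycle persists, its mean remains nonzero, and the given initial state remains in its basin. Thus (7) holds. Choose an arbitrarily small $\theta$ for which $\delta_\theta$ is regular, and apply Proposition 1 and part (I). ∎

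## VIII. Conclusion

Under (A1)–(A3), for admissible perturbations that start at rest and act on a positive signal, the RIR equals the oscillation death radius from every initial state. Hidden attractors add nothing to the margin, so exact evaluations of the RIR are exact statements about the nonlinear network.

The perturbations in Theorem 1 are tuned to the initial state. They also work on a neighborhood of it, which may be very small. No upper bound on their order has been proved, and they need not preserve the positivity of internal signals. Two questions remain open. One is whether the mean condition can be removed for centered networks, which would cover half-wave symmetric oscillations. The other is whether the conclusion of Theorem 2 holds for every $\delta_o\in\mathbb S$.

## Appendix

### A. Proof of Lemma 2

(a) The equilibrium equation reduces to $y-L_{\delta_o}(0)\Phi(y)=h_1(0)\beta$, where $y=C_1X$. The left side has derivative at least one, so it is a diffeomorphism of $\mathbb R$. This gives existence, uniqueness, smoothness, and the bound $|Z'|\le|h_1(0)|\sup|\Phi'|$. Moreover,

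$$
\det(sI-J)=\det(sI-A)\big(1-\Phi'(y)L_{\delta_o}(s)\big),
$$

which is nonzero at $s=0$.

(b) For $\kappa_1=0$ the loop is open. With the blocks ordered as $2,\dots,m,1$, the matrices are block triangular, with fixed Hurwitz diagonal blocks and bounded off-diagonal blocks. A sum of Lyapunov functions for the blocks, with rapidly decreasing weights, is a common strict Lyapunov function. It remains one for small $|\kappa_1|$, and (A2) provides $Y$.

(c) A left eigenvector of $J$ that annihilates $G_1$ is a left eigenvector of $J-\psi_1'G_1C_1$ for the same eigenvalue. That matrix is Hurwitz by (b).

(d) In the time $\tau=\mu t$, all derivatives of $\beta$ are bounded. Substitute $X_N=X(\beta)+\sum_{i=1}^N\mu^iQ_i$ into $\mu\,\partial_\tau X_N=f(X_N)+B\beta$ and expand in $\mu$. At order $\mu^i$, the vector $J(\beta)Q_i$ equals a smooth expression in the preceding terms and their $\tau$-derivatives. Since $J$ is nonsingular, this determines $Q_i$. Taylor's theorem gives (4). ∎

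### B. Proof of Lemma 3

By regularity, $b$ is a nonzero multiple of $G_1$ on $\mathcal K$. By Lemma 2(c), all imaginary modes of $(J,b)$ are controllable. For each $\beta$, there is thus a row vector $H$ such that $J+bH$ has no imaginary eigenvalue. Treating its stable and unstable parts separately gives a symmetric $S$ with

$$
(J+bH)S+S(J+bH)^{\mathsf T}=-Q<0 .
$$

For $\Sigma=\theta S$ with small $\theta>0$, completing the square gives

$$
J\Sigma+\Sigma J^{\mathsf T}-bb^{\mathsf T}\le-\theta Q+\theta^2SH^{\mathsf T}HS<0 .
$$

This inequality is strict and affine in $\Sigma$. A partition of unity therefore provides a smooth solution $\Sigma(\beta)$ on $\mathcal B$. On $\mathcal B_0$ we have $b=0$ and $J$ Hurwitz, so $\Sigma$ is uniformly positive definite there.

The finite-horizon quadratic problem has a unique minimizer, which depends continuously on the data. It satisfies

$$
q=-b^{\mathsf T}\lambda,\qquad\dot\lambda=-J^{\mathsf T}\lambda-\xi,\qquad\lambda(t_1)=0 .
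$$

If $\mu_0$ is small, there are $c,C>0$ such that

$$
\frac d{dt}\lambda^{\mathsf T}\Sigma(\beta)\lambda\ge c|\lambda|^2-q^2-C|\xi|^2 .
$$

Integration gives

$$
|\lambda(t_0)|^2+\|\lambda\|_2^2\le C\big(\|\xi\|_2^2+\|q\|_2^2\big).
$$

Integrating the derivative of $\lambda^{\mathsf T}\xi$ gives

$$
\|\xi\|_2^2+\|q\|_2^2=\lambda(t_0)^{\mathsf T}\xi_0+\int_{t_0}^{t_1}\lambda^{\mathsf T}e\,dt .
$$

Together these imply $\|(\xi,q,\lambda)\|_2\le C(|\xi_0|+\|e\|_2)$. The differential equations give the same bound for $\|(\dot\xi,\dot\lambda)\|_2$. Since the interval has length at least one, the bound follows for $\|(\xi,\lambda)\|_\infty$. A second use of the differential equations bounds $\|(\dot\xi,\dot q)\|_\infty$. ∎
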